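\documentclass[10pt]{article}
\usepackage[left=2.3cm,right=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\C}{\mathcal{C}}
\newcommand{\DSL}{\mathcal{D}^{LSL}}
\newcommand{\CSL}{\mathcal{C}^{LSL}}
\newcommand{\Sd}{S_\delta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hA}{\widehat{A}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[Theorem]{Example}
\newtheorem{remark}[Theorem]{Remark}

\title{On lower semilinear copulas and the star product in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The star product iterates of a lower semilinear (LSL) copula $\Sd$ are again LSL copulas. We ask when these iterates can be interpolated by a continuous semigroup $(A_t)_{t>0}$ of arbitrary copulas, that is, when the Markov chain generated by $\Sd$ can be run in continuous time. The answer depends on the level sets of the function $m_\delta(x)=2\delta(x)/x-\delta'(x)$. If all of them are null sets, then a semigroup exists if and only if $m_\delta$ fulfills a geometric mean inequality, and it is then unique and consists of LSL copulas. If $m_\delta$ is a step function, then a semigroup always exists, although it may have to contain non-symmetric copulas. Whenever the level sets of positive measure are intervals, we characterize embeddability by a first order differential equation and show that it is equivalent to the existence of star roots of infinitely many orders. Finally, the embeddable LSL copulas are dense among all LSL copulas, whereas a typical LSL copula (in the sense of Baire category) has no star root of any order $n\geq 2$.
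\end{abstract}

{\small\noindent\textbf{\textit{Keywords}} Copula, Lower semilinear copula, Markov product, Embedding problem, Infinite divisibility}

\section{Introduction}

Several well-known families of bivariate copulas are described by one function of one variable. One of the simplest is the family $\CSL$ of lower semilinear (LSL) copulas, introduced by Durante et al.\ in \cite{DKMS}. Its members are
\begin{equation}\label{eq:lsl}
\Sd(x,y)=\min\{x,y\}\,\varphi_\delta(\max\{x,y\}),\qquad \varphi_\delta(x):=\frac{\delta(x)}{x},
\end{equation}
where $\delta$ ranges over the class $\DSL$ of copula diagonals for which $\varphi_\delta$ is non-decreasing and $x\mapsto\varphi_\delta(x)/x$ is non-increasing. The extreme points of $\CSL$ were determined in \cite{DFU}, and its topology was studied in \cite{DFT}. Maislinger and Trutschnig \cite{MT} discovered that $\CSL$ is closed under the star product and proved that the iterates $\Sd^{*n}$ always converge to an idempotent LSL copula. Their conjecture on the $\tau$-$\rho$-region of $\CSL$ has since been confirmed by Fuchs et al.\ \cite{FLS}.

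The iterate $\Sd^{*n}$ is the copula of $(X_0,X_n)$ for the stationary Markov chain generated by $\Sd$. It is natural to ask whether $n$ can be replaced by a continuous parameter: \emph{for which $\delta\in\DSL$ is there a continuous family of copulas $(A_t)_{t>0}$ with $A_s*A_t=A_{s+t}$ and $A_1=\Sd$?} If there is one, we call $\Sd$ embeddable. The copulas $A_t$ need not be LSL or symmetric.

For stochastic matrices this is the classical embedding problem. Kingman \cite{Ki62} showed that a non-singular stochastic matrix is embeddable if and only if it has stochastic roots of all orders. Reversible matrices are treated in \cite{Jia,BBS}. It is known that a symmetric matrix may be embeddable only through a non-symmetric generator (see \cite{Dav} for an example with negative eigenvalues), and that the principal logarithm does not decide embeddability \cite{CFR}. Semigroups of copulas go back to Darsow et al.\ \cite{DNO}, and those within the Fr\'echet family were described by Lager{\aa}s \cite{Lag}. We are not aware of earlier work on the embedding problem for $\CSL$.

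Our results are expressed in terms of the function
\begin{equation}\label{eq:symbol}
m_\delta(x):=\varphi_\delta(x)-x\varphi_\delta'(x)=\frac{2\delta(x)}{x}-\delta'(x),
\end{equation}
which we call the symbol of $\Sd$. The star product multiplies symbols, so the obvious candidate for $A_t$ has symbol $m_\delta^t$. This candidate works precisely if
\begin{equation}\label{eq:GM}
m_\delta(x)\leq\exp\Big(x\int_x^1\frac{\log m_\delta(s)}{s^2}\,ds\Big)\quad\text{for almost every }x\in(0,1),
\end{equation}
with the conventions $\log 0=-\infty$ and $e^{-\infty}=0$. The main issue is whether other copulas can do better. If all level sets of $m_\delta$ are null sets, they cannot. If, on the other hand, $m_\delta$ is a step function (equivalently, if $\varphi_\delta$ is piecewise affine), then $\Sd$ is embeddable whether or not \eqref{eq:GM} holds.

Our main result, Theorem \ref{thm:main}, covers symbols showing both kinds of behavior. Let $D$ be the union of the level sets of $m_\delta$ of positive measure, and assume that each of these level sets is an interval up to a null set. This holds, for instance, for all piecewise linear diagonals and all diagonals that are real-analytic on $(0,1)$. Then $\Sd$ is embeddable if and only if it has star roots of infinitely many orders, and this is the case if and only if the problem
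\begin{equation}\label{eq:ODE}
h(1)=1,\qquad xh'(x)=\begin{cases}h(x)-m_\delta(x)&\text{if }x\in D,\\[1mm] h(x)\log\dfrac{h(x)}{m_\delta(x)}&\text{if }x\notin D\end{cases}
\end{equation}
has a solution $h\geq m_\delta$. We also prove that a typical LSL copula has no star root of any order $n\geq2$, although the embeddable ones are dense in $\CSL$. The proof shows that the assumption on the level sets cannot be dropped from Theorem \ref{thm:main}. We do not obtain a characterization without it.

Section 2 fixes notation and introduces the transform we work with. Section 3 studies the symbol, settles the question for symmetric semigroups and presents two examples. Section 4 constructs non-symmetric semigroups. Section 5 analyzes arbitrary star roots and derives the embedding criterion and the category result.

\section{Notation and preliminaries}

We write $\C$ for the family of bivariate copulas, $d_\infty$ for the uniform metric, $\Pi$ and $M$ for the product and the minimum copula, and $A^\top$ for the transpose of $A\in\C$. Lebesgue measure is denoted by $\lambda$, and `a.e.' refers to Lebesgue measure in one or two dimensions. For a Borel set $E$ we regard $L^2(E)$ as a subspace of the real Hilbert space $L^2:=L^2([0,1])$. Bounded functions are identified with the corresponding multiplication operators. An operator is called positive if it preserves non-negativity of functions. For $x\in(0,1]$ we put
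\[
\one_x:=\one_{[0,x]},\qquad e_x(s):=\tfrac1s\one_{(x,1]}(s).
\]

The star product is given by $(A*B)(x,y)=\int_0^1\partial_2A(x,s)\,\partial_1B(s,y)\,ds$. A Markov operator is a positive operator $T$ on $L^2$ with $T1=T^*1=1$, and every such operator is a contraction. According to \cite{ODN}, the relation $A(x,y)=\ip{\one_x}{T_A\one_y}$ defines a bijection $A\mapsto T_A$ between copulas and Markov operators, which fulfills $T_{A*B}=T_AT_B$ and $T_{A^\top}=T_A^*$. Notice that $T_\Pi f=\int f\,d\lambda$.

\begin{Definition}
A star semigroup is a family $(A_t)_{t>0}$ in $\C$ such that $t\mapsto A_t$ is $d_\infty$-continuous and $A_s*A_t=A_{s+t}$ for all $s,t>0$. It is called standard if $A_t\to M$ as $t\to0$. A copula $S$ is embeddable if $S=A_1$ for some star semigroup. An $n$-th root of $S$ is a copula $A\in\C$ with $A^{*n}=S$.
\end{Definition}

By Hardy's inequality the operator $V$ and its adjoint,
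\[
Vf(x):=f(x)-\frac1x\int_0^xf(s)\,ds,\qquad V^*g(x)=g(x)-\ip{e_x}{g},
\]
are bounded on $L^2$. For $A\in\C$ we set
\[
\hA:=VT_AV^*,\qquad G_A(x,y):=\frac{A(x,y)}{xy}\leq\min\Big\{\frac1x,\frac1y\Big\}.
\]
The first assertion of the following lemma is classical, see \cite{BHS}.

\begin{Lemma}\label{lem:V}
We have $V^*V=I-T_\Pi$ and $VV^*=I$. For $A,B\in\C$ we have $T_A=T_\Pi+V^*\hA V$, $\widehat{A*B}=\hA\widehat B$ and $\widehat{A^\top}=\hA^*$. Moreover,
\begin{equation}\label{eq:G}
G_A(x,y)=1+\ip{e_x}{\hA e_y},
\end{equation}
and the following identities hold in $L^2$:
\begin{equation}\label{eq:T1}
T_A\one_y=y\big(G_A(\cdot,y)-\hA e_y\big),\qquad T_A^*\one_x=x\big(G_A(x,\cdot)-\hA^*e_x\big).
\end{equation}
\end{Lemma}

\begin{proof}
Since $V\one_x=-xe_x$, we get $\ip{V\one_x}{V\one_y}=\min\{x,y\}-xy$, so $V^*V=I-T_\Pi$. Hence $V$ is a partial isometry. Its range contains all $e_x$, whose span is dense, so $VV^*=I$. The next three identities follow from $T_AT_\Pi=T_\Pi T_A=T_\Pi$. Inserting $V\one_x=-xe_x$ into $T_A=T_\Pi+V^*\hA V$ gives \eqref{eq:G} and \eqref{eq:T1}.
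\end{proof}

\section{The symbol of an LSL copula and two examples}

For $\delta\in\DSL$ the function $\varphi_\delta$ is locally Lipschitz on $(0,1]$, so \eqref{eq:symbol} defines $m_\delta$ almost everywhere. We fix a Borel version and drop the index $\delta$ when no confusion can arise. By the formula for the Markov kernel recalled in \cite[Section 3]{MT}, $m(x)$ is the probability that the chain, started at $x$, is still at $x$ after one step.

\begin{Lemma}\label{lem:symbol}
\begin{enumerate}
\item A Borel function $m:(0,1]\to[0,1]$ is the symbol of an LSL copula if and only if
\begin{equation}\label{eq:AM}
m(x)\leq x+x\int_x^1\frac{m(s)}{s^2}\,ds\quad\text{a.e.}
\end{equation}
All symbols arise in this way, and the right-hand side of \eqref{eq:AM} equals $\varphi(x)$.
\item We have $\widehat{\Sd}=m_\delta$ for every $\delta\in\DSL$. Conversely, if $A\in\C$ and $\hA$ is a multiplication operator, then $A\in\CSL$.
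\end{enumerate}
\end{Lemma}

\begin{proof}
For locally Lipschitz $\varphi$ with $\varphi(1)=1$, the relation $m=\varphi-x\varphi'$ is equivalent to $(\varphi/x)'=-m/x^2$, hence to $\varphi$ being the right-hand side of \eqref{eq:AM}. The two monotonicity conditions on $\varphi$ then read $0\leq m\leq\varphi$. They imply that $\delta=x\varphi$ fulfills $\delta(x)\leq x$ and $\delta'=2\varphi-m\in[0,2]$, so that $\delta$ is a diagonal. This proves the first assertion. The second follows from \eqref{eq:lsl}, \eqref{eq:G} and $\ip{e_x}{me_y}=\int_{\max\{x,y\}}^1m(s)s^{-2}\,ds$.
\end{proof}

\begin{remark}
Lemma \ref{lem:symbol} restates the product formula of \cite{MT} as $m_{\delta_1*\delta_2}=m_{\delta_1}m_{\delta_2}$. If $\varphi$ is concave and $\varphi(0+)=0$, then $T_{\Sd}$ is the independence Metropolis--Hastings sampler with uniform target and proposal density $\varphi'$, and $m$ is its rejection probability. In that case the spectral role of $m$ is known from the work of Liu \cite{Liu}, Smith and Tierney \cite{ST} and G{\aa}semyr \cite{Gas}.
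\end{remark}

The right-hand side of \eqref{eq:AM} is an arithmetic mean: the value $1$ has weight $x$, and the values $m(s)$ with $s>x$ have weights $xs^{-2}\,ds$. The right-hand side of \eqref{eq:GM} is the corresponding geometric mean.

\begin{Theorem}\label{thm:sym}
For every $\delta\in\DSL$, the copula $\Sd$ embeds in a star semigroup of symmetric copulas if and only if \eqref{eq:GM} holds. In this case the symmetric semigroup is unique, and $A_t$ is the LSL copula with symbol $m^t$.
\end{Theorem}

\begin{proof}
If \eqref{eq:GM} holds, then $m^t$ fulfills \eqref{eq:AM} for every $t>0$ by the inequality between the geometric and the arithmetic mean. The corresponding LSL copulas form a star semigroup.

Conversely, in a symmetric semigroup every $\hA_t=\hA_{t/2}^*\hA_{t/2}$ is positive semidefinite. Uniqueness of positive semidefinite roots gives $\hA_t=m^t$ for rational $t$, and continuity extends this to all $t>0$. Applying \eqref{eq:AM} to $m^{1/n}$ yields
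\begin{equation}\label{eq:PM}
m(x)\leq\Big(x+x\int_x^1\frac{m(s)^{1/n}}{s^2}\,ds\Big)^n\quad\text{a.e.}
\end{equation}
As $n\to\infty$, these power means decrease to the geometric mean.
\end{proof}

\begin{example}\label{ex:la}
For $a\in(0,1)$ let $l_a(x)=x\max\{a,x\}$. By \cite{MT} these diagonals attain the lower boundary of the $\tau$-$\rho$-region. For $\theta\in[0,1)$ the symbol of $\theta M+(1-\theta)S_{l_a}$ equals $a+(1-a)\theta$ on $(0,a)$ and $\theta$ on $(a,1)$. As $x\uparrow a$, the right-hand side of \eqref{eq:GM} tends to $\theta^{1-a}<a+(1-a)\theta$. So none of these copulas embeds in a symmetric semigroup.
\end{example}

\begin{example}\label{ex:cubic}
For $\alpha\in(0,\frac12]$ the diagonal $\delta_\alpha(x)=x^2+\alpha x(1-x)^2$ belongs to $\DSL$ and has symbol $m(x)=\alpha(1-x^2)$. Since $m$ is injective, only multiplication operators commute with it. By Lemma \ref{lem:symbol}, an $n$-th root of $S_{\delta_\alpha}$ must therefore be the LSL copula with symbol $m^{1/n}$, and it exists if and only if \eqref{eq:PM} holds. Integration by parts turns \eqref{eq:PM} into
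\[
\alpha\leq\alpha_n:=\Big(\frac2n\int_0^1(1-s^2)^{\frac1n-1}ds\Big)^{-n}=\bigg(\frac{\Gamma(\frac12+\frac1n)}{\sqrt\pi\,\Gamma(1+\frac1n)}\bigg)^n.
\]
Here $\alpha_2=4/\pi^2$, and $\alpha_n$ decreases to $\frac14$. So $S_{\delta_\alpha}$ is embeddable if and only if $\alpha\leq\frac14$, and for $\alpha>4/\pi^2$ it has no root of any order $n\geq2$.
\end{example}

\section{Non-symmetric embeddings of LSL copulas}

An interval on which the symbol is constant produces an infinite-dimensional eigenspace of $T_{\Sd}$, and on this eigenspace there are many semigroups to choose from. For an interval $J=(a,b)\subseteq(0,1)$ let $W$ be the space of all $f\in L^2$ which are constant on $[0,a]$ and vanish on $(b,1]$. Let $W_0$ consist of the functions in $W$ with integral zero, so that $W=W_0\oplus\mathbb R\one_b$. The orthogonal projection $Q$ onto $W$ averages over $[0,a]$ and cuts off $(b,1]$. In particular, it is positive.

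\begin{Lemma}\label{lem:W}
$V$ maps $W_0$ isometrically onto $L^2(J)$. Suppose that $T=T_\Pi+V^*BV$, where $B$ is a bounded operator reduced by $L^2(J)$. Then $QT$ coincides with $T$ on $W_0$, and $QT\one_b=\frac1b\ip{\one_b}{T\one_b}\one_b$.
\end{Lemma}

\begin{proof}
The formulas for $V$ and $V^*$ give $VW_0\subseteq L^2(J)$ and $V^*L^2(J)\subseteq W_0$, which proves the first assertion. Consequently $W_0$ reduces $T$. Hence $QT\one_b$ is orthogonal to $W_0$ and thus a multiple of $\one_b$.
\end{proof}

The next lemma provides our building block. It describes a process for which $[0,a]$ is a single state, left after an exponential time. The process then crosses $J$ in exactly one unit of time. On reaching $b$ it either starts another crossing or is redrawn uniformly from $[0,b]$. In the case $\mu=0$ the underlying ideas are familiar: the constant dead time from the theory of regenerative phenomena \cite{Ki72}, and the nilpotent shift used to embed operators with infinite-dimensional kernel \cite{Eis}.

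\begin{Lemma}\label{lem:block}
Let $0<a<b\leq1$ and $h(x)=\mu+\kappa x$ with $\mu\geq0$ and $\kappa>0$. Then there is a strongly continuous semigroup $(P_t)_{t\geq0}$ of positive contractions on $W$ which fix $\one_b$, preserve the integral and fulfill
\begin{equation}\label{eq:block}
h(b)P_1f=\mu f\ \text{ for }f\in W_0,\qquad h(b)^tP_t\one_a=h(a)^t\ \text{ on }[0,a]\text{ for }t\in(0,1].
\end{equation}
\end{Lemma}

\begin{proof}
Put $q=\log(h(b)/h(a))$ and $\theta=\mu/h(b)\in[0,1)$. Parametrize $J$ by $x(u)$, $u\in(0,1)$, where $h(x(u))=h(a)e^{qu}$. We describe $f\in W$ by its value $f_\circ$ on $[0,a]$ and by the function $\tilde f(u)=f(x(u))$, extended to $(0,\infty)$ via $\tilde f(u+1)=\theta\tilde f(u)$. Define $Y_t$ on $W$ by
\[
\widetilde{Y_tf}(u)=\tilde f(u+t),\qquad (Y_tf)_\circ=e^{-qt}\Big(f_\circ+\int_0^tqe^{qs}\tilde f(s)\,ds\Big).
\]
These formulas define a strongly continuous semigroup of positive operators. We have $Y_t\one_b\leq\one_b$, with equality on $[0,a]$ if $t\leq1$.

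Since $a=\frac{h(a)}{\kappa}(1-\theta e^q)$ and $x'(u)=\frac{h(a)}{\kappa}qe^{qu}$, the integral of $f$ equals $\frac{h(a)}\kappa\Lambda(f)$, where
\[
\Lambda(f):=(1-\theta e^q)f_\circ+\int_0^1qe^{qs}\tilde f(s)\,ds.
\]
Using $\int_1^{1+t}qe^{qs}\tilde f(s)\,ds=\theta e^q\int_0^tqe^{qs}\tilde f(s)\,ds$ we obtain
\[
e^{qt}\Lambda(Y_tf)=(1-\theta e^q)\Big(f_\circ+\int_0^tqe^{qs}\tilde f(s)\,ds\Big)+\int_t^{1+t}qe^{qs}\tilde f(s)\,ds=\Lambda(f).
\]
So $W_0$ is invariant under $Y_t$. Moreover $(Y_1f)_\circ=\theta f_\circ+e^{-q}\Lambda(f)$, whence $Y_1f=\theta f$ for $f\in W_0$. Now set
\[
P_tf:=Y_tf+\Big(\frac1b\int f\,d\lambda\Big)(\one_b-Y_t\one_b).
\]
Each $P_t$ is positive, coincides with $Y_t$ on $W_0$ and fixes $\one_b$. Hence $(P_t)$ is a semigroup, preserves the integral and consists of contractions. For $t\leq1$ we finally have $(P_t\one_a)_\circ=(Y_t\one_a)_\circ=e^{-qt}$.
\end{proof}

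For $\kappa=0$ the choice $P_t=I$ fulfills \eqref{eq:block}. We now combine these blocks with the powers $m^t$.

\begin{Theorem}\label{thm:constr}
Let $\delta\in\DSL$. Let $J_1,J_2,\ldots$ be at most countably many disjoint open subintervals of $(0,1)$, on each of which $m$ is a.e.\ constant, and suppose that $m>0$ a.e.\ outside their union $U$. Assume that there is a locally absolutely continuous $h:(0,1]\to[0,1]$ with $h(1)=1$ such that, almost everywhere, $h\geq m$ and
\[
xh'=h-m\ \text{ on }U,\qquad xh'=h\log(h/m)\ \text{ outside }U.
\]
Then $\Sd$ is embeddable. If $h>0$ on $(0,1]$, the semigroup can be chosen standard.
\end{Theorem}

\begin{proof}
Write $J_j=(a_j,b_j)$ and let $\mu_j$ be the value of $m$ on $J_j$. An interval starting at $0$ can be split into countably many pieces, so we may assume that all $a_j>0$. The function $h$ is non-decreasing, and on $[a_j,b_j]$ it has the form $\mu_j+\kappa_jx$ with $\kappa_j\geq0$. Let $(P^j_t)$ be the corresponding semigroup fulfilling \eqref{eq:block}. For $t>0$ define $B_t$ as the direct sum of the operators
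\[
m^t\ \text{ on }L^2([0,1]\setminus U),\qquad h(b_j)^t\,VP_t^jV^*\ \text{ on }L^2(J_j).
\]
Then $(B_t)_{t>0}$ is a strongly continuous semigroup of contractions with $B_1=m$. If $h>0$, then $B_t\to I$ strongly as $t\to0$. The operators $T_t:=T_\Pi+V^*B_tV$ form a semigroup with $T_t1=T_t^*1=1$ and $T_1=T_{\Sd}$. It remains to prove that $T_t$ is positive, and it suffices to do so for a fixed $t\in(0,1]$. We start from an LSL copula and insert the blocks one at a time.

(i) The function $h^t$ is continuous, monotone and locally absolutely continuous on $\{h>0\}$, hence on $(0,1]$. Put $r:=h^t-x(h^t)'$, so that $h(x)^t=x+x\int_x^1r(s)s^{-2}\,ds$. Let $\ell:=r$ on $U$ and $\ell:=m^t$ outside $U$. On $U$ we have $r=(1-t)h^t+tmh^{t-1}\in[0,h^t]$, read as $0$ where $h=0$. Outside $U$ we have
\[
r=h^t\big(1+t\log(m/h)\big)\leq m^t\leq h^t.
\]
So $r\leq\ell$, and therefore
\begin{equation}\label{eq:psi}
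\psi(x):=x+x\int_x^1\frac{\ell(s)}{s^2}\,ds\geq h(x)^t\geq\ell(x)\geq0.
\end{equation}
By Lemma \ref{lem:symbol}, $\ell$ is the symbol of an LSL copula.

(ii) Fix $j$ and drop it from the notation. The function $f=\one_b/b-\one_a/a$ belongs to $W_0$, and $Vf=e_a\one_J$. Since $P_t$ fixes $\one_b$ and preserves the integral, \eqref{eq:block} gives
\begin{equation}\label{eq:match}
\ip{e_a\one_J}{B_t(e_a\one_J)}=h(b)^t\ip f{P_tf}=\frac{h(a)^t}a-\frac{h(b)^t}b=\ip{e_a\one_J}{\ell\,e_a\one_J}.
\end{equation}

(iii) Let $B^{(k)}$ act as $B_t$ on $L^2(J_1\cup\dots\cup J_k)$ and as $\ell$ on the orthogonal complement. Put $T^{(k)}:=T_\Pi+V^*B^{(k)}V$. Then $T^{(0)}$ is positive by (i), and $T_t$ is either one of the $T^{(k)}$ or their strong limit. Assume that $T^{(k-1)}$ is positive, and let $a,b,J,W,Q,P_t$ refer to $J_k$. We show that $T^{(k)}$ is positive.

Applying \eqref{eq:match} to the intervals to the right of $b$ gives $\ip{\one_b}{T^{(k)}\one_b}=b\psi(b)$. By Lemma \ref{lem:W},
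\[
QT^{(k)}f=h(b)^tP_tf+\big(\psi(b)-h(b)^t\big)\Big(\frac1b\int f\,d\lambda\Big)\one_b\qquad(f\in W).
\]
In view of \eqref{eq:psi}, $QT^{(k)}Q$ is positive. The difference $\Delta:=T^{(k)}-T^{(k-1)}$ fulfills $\Delta=Q\Delta Q$, and $\ip{\one_a}{\Delta\one_a}=0$ by \eqref{eq:match}. Furthermore, the projection $E_a$ which averages over $[0,a]$ and leaves the values on $(a,1]$ unchanged equals $T_\Pi+V^*\one_{(a,1]}V$. It therefore commutes with $T^{(k)}$.

Now let $f,g\geq0$ each be supported in one of the sets $[0,a]$, $J$, $(b,1]$. If one of them is supported in $(b,1]$, or both are supported in $[0,a]$, then $\ip f{\Delta g}=0$, so $\ip f{T^{(k)}g}\geq0$. In the remaining cases both are supported in $[0,b]$ and at least one is fixed by $E_a$, so
\[
\ip f{T^{(k)}g}=\ip{E_af}{T^{(k)}E_ag}=\ip{Qf}{T^{(k)}Qg}\geq0.\qedhere
\]
\end{proof}

\begin{Corollary}\label{cor:affine}
If $\delta\in\DSL$ and $\varphi_\delta$ is piecewise affine, then $\Sd$ embeds in a standard star semigroup. In particular, the embeddable LSL copulas are dense in $(\CSL,d_\infty)$.
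\end{Corollary}

\begin{proof}
On every affine piece $m$ is constant, namely equal to the intercept. So Theorem \ref{thm:constr} applies with $\lambda(U)=1$ and $h=\varphi>0$. For arbitrary $\delta\in\DSL$, interpolate $\varphi$ linearly at the points $i/k$, with $\varphi(0):=\varphi(0+)$. All slopes and intercepts are non-negative, so we obtain LSL copulas, and these converge to $\Sd$ as $k\to\infty$.
\end{proof}

\begin{example}
All copulas in Example \ref{ex:la} are embeddable. They generate reversible Markov chains which can be run in continuous time, but not reversibly. For $\theta>0$ this happens even though the Markov operator is positive definite and invertible. For $S_{l_a}$ and $t\in(0,1]$ the construction gives the following transitions. A point $x\leq a$ stays fixed with probability $a^t$ and otherwise moves to a uniform point of $(a,a^{1-t})$. A point $x\in(a,a^t]$ moves to $a^{-t}x$, and a point $x>a^t$ moves to a uniform point of $[0,1]$. Thus
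\[
A_t(x,y)=\begin{cases}a^t\min\{x,y\}&\text{if }\max\{x,y\}\leq a,\\ \max\big\{xy,\ \min\{x,\ a^ty,\ a^{t-1}xy\}\big\}&\text{otherwise.}\end{cases}
\]
\end{example}

\section{Star roots of LSL copulas}

We turn to necessary conditions. Given $\delta\in\DSL$, let $D$ be the union of the (at most countably many) level sets of $m$ of positive measure. Put $N:=(0,1]\setminus D$ and $N_\varepsilon:=N\cap\{m\geq\varepsilon\}$. Notice that $m>0$ a.e.\ on $N$.

If $A$ is an $n$-th root of $\Sd$, then $\hA^n=m$. So $\hA$ commutes with the self-adjoint operator $m$ and with all its spectral projections. In other words, $L^2(m^{-1}(E))$ reduces $\hA$ for every Borel set $E$.

\subsection{The structure of roots}

The mappings $y\mapsto\hA e_y$ and $x\mapsto\hA^*e_x$ from $(0,1]$ to $L^2$ are continuous. Hence
\[
k_A(x,y):=G_A(x,y)-(\hA e_y)(x)-(\hA^*e_x)(y)
\]
has a jointly measurable version which is square integrable on $[\eta,1]^2$ for every $\eta>0$.

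\begin{Lemma}\label{lem:pos}
Let $\delta\in\DSL$ and let $A$ be a root of $\Sd$. Then $0\leq\ip f{\hA g}\leq\ip f{T_Ag}$ for all non-negative $f,g\in L^2(N)$, and $k_A\geq0$ a.e.\ on $N\times[0,1]$.
\end{Lemma}

\begin{proof}
It suffices to consider bounded $f,g\geq0$ vanishing near $0$. For such functions $Vf=f-\int_0^1f(x)e_x\,dx$, so Lemma \ref{lem:V} yields
\begin{equation}\label{eq:k}
\ip f{T_Ag}=\ip f{\hA g}+\iint f(x)g(y)k_A(x,y)\,dx\,dy.
\end{equation}
Suppose that $f,g\in L^2(N)$. Partition $N$ into sets $H_{p,i}$ according to the dyadic interval of length $2^{-p}$ containing $m(x)$, and put $H_p:=\bigcup_iH_{p,i}\times H_{p,i}$. Since every $L^2(H_{p,i})$ reduces $\hA$, equation \eqref{eq:k} gives
\[
\ip f{\hA g}=\sum_i\ip{f\one_{H_{p,i}}}{T_A(g\one_{H_{p,i}})}-\iint_{H_p}f(x)g(y)k_A(x,y)\,dx\,dy.
\]
The sum lies between $0$ and $\ip f{T_Ag}$. The sets $H_p$ decrease to $\{(x,y)\in N^2:m(x)=m(y)\}$, which is a null set by the definition of $N$. Letting $p\to\infty$ proves the first assertion.

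For $f\in L^2(N)$ and $g\in L^2(D)$ we have $\ip f{\hA g}=0$. So the double integral in \eqref{eq:k} is non-negative whenever $f\in L^2(N)$, and the second assertion follows.
\end{proof}

The symbol may take each of its values many times on $N$, so $\hA$ could move mass within the level sets. The following lemma shows that roots of high order cannot do so where $m$ is bounded away from zero.

\begin{Lemma}\label{lem:rigid}
Let $\delta\in\DSL$ and let $A$ be an $n$-th root of $\Sd$. Then, up to null sets, there are functions $w,w^*>0$ on $N$ and a bijection $\sigma:N\to N$ which preserves null sets and fulfills $\sigma^n=\mathrm{id}$ and $m\circ\sigma=m$, such that
\[
\hA f=w\cdot(f\circ\sigma),\qquad\hA^*f=w^*\cdot(f\circ\sigma^{-1})\qquad(f\in L^2(N)).
\]
If $\varepsilon\in(0,1)$ and $\varepsilon^2>(1-\varepsilon)^n$, then $\sigma=\mathrm{id}$ and $w=m^{1/n}$ a.e.\ on $N_\varepsilon$.
\end{Lemma}

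\begin{proof}
(i) Let $B$ be the restriction of $\hA$ to $L^2(N)$, and put $w:=B\one_N$ and $w^*:=B^*\one_N$. By Lemma \ref{lem:pos}, $B$ is positive and $w,w^*\leq1$. Hence $w\geq B^n\one_N=m>0$, and likewise $w^*>0$.

If $\min\{f,g\}=0$, then $0\leq B^{n-1}\min\{Bf,Bg\}\leq\min\{mf,mg\}=0$. Since $B^n=m$ is injective, $\min\{Bf,Bg\}=0$. For a Borel set $E\subseteq N$, the functions $B\one_E$ and $B\one_{N\setminus E}$ thus have disjoint supports and sum $w$. So $B\one_E=w\one_{E'}$ for some set $E'$. The mapping $E\mapsto E'$ is a homomorphism of the measure algebra of $N$ preserving countable unions. It is therefore induced by a measurable $\sigma:N\to N$ under which preimages of null sets are null, and $Bf=w\cdot(f\circ\sigma)$.

Now $B^n=m$ shows that $\sigma^n=\mathrm{id}$ and $\prod_{j<n}w\circ\sigma^j=m$ a.e. In particular $\sigma$ is invertible and $m\circ\sigma=m$. The formula for $B^*$ follows from $\ip f{Bg}=\ip{\one_N}{B((f\circ\sigma^{-1})g)}$, and $(B^*)^n=m$ gives $\prod_{j<n}w^*\circ\sigma^j=m$.

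(ii) Define
\[
u(x):=\frac{x\,w(x)}{\sigma(x)},\qquad v(x):=\frac{\sigma(x)\,w^*(\sigma(x))}{x}.
\]
The additional factors telescope, so
\begin{equation}\label{eq:prod}
\prod_{j<n}u\circ\sigma^j=\prod_{j<n}v\circ\sigma^j=m.
\end{equation}
By \eqref{eq:T1} we have $u(x)/x=(\hA e_y)(x)\leq G_A(x,y)\leq1/x$ for a.e.\ $x\in N$ and all rational $y\in(0,\sigma(x))$. Hence $u\leq1$, and in the same way $v\leq1$. Together with \eqref{eq:prod} this gives $u,v\geq m$.

Call $(x,z)\in N^2$ an inversion if $x<z$ and $\sigma(x)>\sigma(z)$. For almost every inversion, Lemma \ref{lem:pos} yields
\[
0\leq k_A(x,\sigma(z))\leq\min\Big\{\frac1x,\frac1{\sigma(z)}\Big\}-\frac{u(x)}x-\frac{v(z)}{\sigma(z)},
\]
and consequently
\begin{equation}\label{eq:inv}
u(x)+v(z)\leq1.
\end{equation}

(iii) The set $Z:=\{x\in N_\varepsilon:\sigma(x)\neq x\}$ is $\sigma$-invariant. Suppose that $\lambda(Z)>0$, and let $x\in Z$ be a density point of $Z$. We claim that the set of $z\in Z$ for which $(x,z)$ or $(z,x)$ is an inversion has positive measure. If not, then $\sigma$ maps $Z\cap[0,x]$ onto $Z\cap[0,\sigma(x)]$ up to a null set. One of these two sets contains the other. Applying $\sigma$ repeatedly to this inclusion and using $\sigma^n=\mathrm{id}$ shows that they differ by a null set. So $Z$ has no mass between $x$ and $\sigma(x)$, which is impossible at a density point.

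The claim, inequality \eqref{eq:inv} and $u,v\geq\varepsilon$ on $Z$ imply $\min\{u,v\}\leq1-\varepsilon$, and hence $uv\leq1-\varepsilon$, a.e.\ on $Z$. Then \eqref{eq:prod} gives $\varepsilon^2\leq m^2\leq(1-\varepsilon)^n$ a.e.\ on $Z$, a contradiction. So $\sigma=\mathrm{id}$ and $w^n=m$ a.e.\ on $N_\varepsilon$.
\end{proof}

\subsection{The embedding criterion}

\begin{Definition}
A diagonal $\delta\in\DSL$ is called regular if every level set of $m_\delta$ of positive measure coincides with an open interval up to a null set. These intervals are called the flat intervals of $\delta$.
\end{Definition}

A diagonal is regular if $\lambda(D)=0$, if $m$ is monotone (that is, if $\varphi$ is concave or convex), or if $\delta$ is real-analytic on $(0,1)$. Piecewise linear diagonals in $\DSL$ are regular too. Indeed, on a piece where $\delta(x)=\alpha+\beta x$, the symbol $2\alpha/x+\beta$ is injective unless $\alpha=0$. In that case $m=\varphi=\beta$, and $\{\varphi=\beta\}$ is an interval.

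For regular $\delta$ we may change $D$ by a null set and assume that it is the union of the flat intervals. The next lemma controls the diagonal of an arbitrary root.

\begin{Lemma}\label{lem:diag}
Let $\delta\in\DSL$ be regular, let $A$ be an $n$-th root of $\Sd$, and put $c(x):=A(x,x)/x$.
\begin{enumerate}
\item If $m=\mu$ on the flat interval $(a,b)$, then $c(b)^n\geq\mu$. If in addition $a>0$, then $c(a)^n\leq\mu+\frac ab(c(b)^n-\mu)$.
\item We have $c'\geq0$ a.e.\ on $N$. If $\varepsilon\in(0,1)$ and $\varepsilon^2>(1-\varepsilon)^n$, then $xc'=c-m^{1/n}$ a.e.\ on $N_\varepsilon$.
\end{enumerate}
\end{Lemma}

\begin{proof}
1. Use the notation of Lemma \ref{lem:W} for $J=(a,b)$, and let $R$ be the restriction of $QT_A$ to $W$. By regularity $L^2(J)$ reduces $\hA$, so $R^n=\mu$ on $W_0$ and $R\one_b=c(b)\one_b$. Hence
\[
R^nf=\mu f+\big(c(b)^n-\mu\big)\Big(\frac1b\int f\,d\lambda\Big)\one_b\qquad(f\in W).
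\]
Since $R$ is positive, taking for $f$ the indicator of one half of $J$ shows $c(b)^n\geq\mu$. If $a>0$, then $R\one_a$ is non-negative and equals $c(a)$ on $[0,a]$. So $R^n\one_a\geq c(a)^n\one_a$, which is the second inequality.

2. By \eqref{eq:G} we have $G_A(x,x)=1+\gamma_N(x)+\gamma_D(x)$, where $\gamma_E(x):=\ip{e_x\one_E}{\hA(e_x\one_E)}$. Lemma \ref{lem:rigid} gives
\[
\gamma_N(x)=\int_N\frac{w(s)\one_{\{s>x,\ \sigma(s)>x\}}}{s\,\sigma(s)}\,ds=\int_{N\cap(x,1]}\frac{\beta(s)}s\,ds,
\]
where we substituted $\sigma(s)$ for $s$ on the set $\{\sigma(s)<s\}$ and put
\[
\beta(s):=\frac{w(s)}{\sigma(s)}\one_{\{\sigma(s)\geq s\}}+\frac{w^*(s)}{\sigma^{-1}(s)}\one_{\{\sigma^{-1}(s)>s\}}.
\]
As $x\mapsto G_A(x,x)$ is locally Lipschitz, $\gamma_D$ is differentiable a.e. For $x<y$ in $N$, no flat interval contains $x$ or $y$. Since $\hA$ is a contraction reduced by $L^2(J)$ for every flat interval $J$, it follows that
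\[
|\gamma_D(x)-\gamma_D(y)|\leq x^{-2}\lambda(D\cap(x,y)).
\]
By Lebesgue's density theorem, $\gamma_D'=0$ a.e.\ on $N$. From $c(x)=xG_A(x,x)$ we conclude that
\[
c'(x)=G_A(x,x)-\beta(x)\quad\text{for a.e.\ }x\in N.
\]
Under the condition on $\varepsilon$ we have $\beta(x)=m(x)^{1/n}/x$ on $N_\varepsilon$, which gives the stated identity.

It remains to show $\beta(x)\leq G_A(x,x)$. By Lemma \ref{lem:pos}, for a.e.\ $x\in N$ the inequality
\[
\frac{w(x)}{\sigma(x)}\one_{\{\sigma(x)>y\}}+\frac{w^*(y)}{\sigma^{-1}(y)}\one_{\{\sigma^{-1}(y)>x\}}\leq G_A(x,y)
\]
holds for a.e.\ $y\in N$. Almost every $x\in N$ is a density point of $N$ at which $w^*$ and $\sigma^{-1}$ are approximately continuous. For such $x$ we can choose $y_i\uparrow x$ fulfilling this inequality, with $w^*(y_i)\to w^*(x)$ and $\sigma^{-1}(y_i)\to\sigma^{-1}(x)$. The lower limit of the left-hand side is at least $\beta(x)$, and the right-hand side tends to $G_A(x,x)$.
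\end{proof}

\begin{Theorem}\label{thm:main}
For a regular diagonal $\delta\in\DSL$ the following conditions are equivalent:
\begin{enumerate}
\item $\Sd$ is embeddable.
\item $\Sd$ has an $n$-th root in $\C$ for infinitely many $n$.
\item There is a locally absolutely continuous function $h:(0,1]\to[0,1]$ which solves \eqref{eq:ODE} a.e.\ and fulfills $h\geq m_\delta$ a.e.
\end{enumerate}
\end{Theorem}

\begin{proof}
The first condition implies the second, and the third implies the first by Theorem \ref{thm:constr}. Assume the second condition. In what follows $n$ runs through the admissible orders, and $c_n$ denotes the function from Lemma \ref{lem:diag} for some $n$-th root. For $z\in[0,1]$ put
\[
\Phi(x,z):=\begin{cases}(z-m(x))^+&\text{if }x\in D,\\ z\log^+(z/m(x))&\text{if }x\in N,\end{cases}
\]
and extend $\Phi(x,\cdot)$ to $\mathbb R$ by its values at $0$ and $1$. This function is non-negative, and it is continuous and non-decreasing in $z$.

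(i) Let $h_n$ be equal to $c_n^n$ on $N$, and interpolate it linearly across each flat interval. If a flat interval starts at $0$, use the value $\mu$ of $m$ on that interval as the value at $0$. Then $h_n:(0,1]\to[0,1]$ is locally Lipschitz, $h_n(1)=1$, and $h_n'=(c_n^n)'\geq0$ a.e.\ on $N$.

On a flat interval $(a,b)$, the slope $\kappa$ of $h_n$ fulfills $b\kappa\geq h_n(b)-\mu\geq0$ by Lemma \ref{lem:diag}. Hence $h_n(x)-\mu=h_n(b)-\mu-\kappa(b-x)\leq\kappa x$. So $h_n$ is non-decreasing on $(0,1]$ and
\[
xh_n'(x)\geq\Phi(x,h_n(x))\quad\text{a.e.\ on }D.
\]
For a.e.\ $x\in N$ and all sufficiently large $n$ (depending on $m(x)$), the same lemma gives
\[
0\leq xh_n'(x)=nh_n(x)\Big(1-\big(m(x)/h_n(x)\big)^{1/n}\Big),\qquad h_n(x)\geq m(x)>0.
\]
By Helly's theorem a subsequence of $(h_n)$ converges pointwise to a non-decreasing function $g$ with $g(1)=1$. We have $g\geq m$ a.e.\ on $N$, and along the subsequence $xh_n'\to g\log(g/m)$ a.e.\ on $N$. For each flat interval, $g$ is affine on $(a,b]$ and $g(b)\geq\mu$. Fatou's lemma yields
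\begin{equation}\label{eq:super}
g(y)-g(x)\geq\int_x^y\frac{\Phi(s,g(s))}s\,ds\qquad(0<x<y\leq1).
\end{equation}

(ii) Put $a_0:=\inf\{x:g(x)>0\}$. Then $m=0$ a.e.\ on $(0,a_0)$. On $N$ this follows from $g\geq m$. On a flat interval meeting $(0,a_0)$, the non-negative affine function $g$ vanishes identically, so $\mu\leq g(b)=0$. If $a_0=1$, then $h(x)=x$ fulfills the third condition, so assume $a_0<1$.

For $x>a_0$ we have $g\geq g(x)>0$ on $[x,1]$, and \eqref{eq:super} shows that $\log m$ is integrable over $N\cap[x,1]$. So $\Phi$ is dominated by a locally integrable function on $(a_0,1]$. By Carath\'eodory's existence theorem, the problem
\[
xh'(x)=\Phi(x,h(x)),\qquad h(1)=1
\]
has a solution $h$ on $(a_0,1]$, and $h$ is non-decreasing.

We claim that $h\geq g$. Suppose that $g(x)>h(x)$, and let $y$ be the supremum of all $s\leq1$ such that $g>h$ on $[x,s]$. By \eqref{eq:super} and the monotonicity of $\Phi$ we have $g(y)-h(y)\geq g(x)-h(x)>0$, so $y<1$. As $g$ is non-decreasing and $h$ is continuous, $g>h$ on a right neighborhood of $y$. This contradicts the choice of $y$.

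If $a_0>0$, extend $h$ by $h(x)=h(a_0+)x/a_0$ for $x\leq a_0$. Since $m=0$ a.e.\ on $(0,a_0)$, we obtain a solution $h:(0,1]\to[0,1]$ with $h\geq g$. In particular $h\geq m$ a.e.\ on $N$. If we had $h(x)<\mu$ at a point of a flat interval $(a,b)$, then $h$ would be constant on $[x,b]$, contradicting $h(b)\geq g(b)\geq\mu$. So $h\geq m$ a.e., and the equation for $h$ is \eqref{eq:ODE}.
\end{proof}

\begin{Corollary}\label{cor:nonflat}
Suppose that $\delta\in\DSL$ and that all level sets of $m_\delta$ are null sets. Then $\Sd$ is embeddable if and only if \eqref{eq:GM} holds. In this case there is exactly one star semigroup in $\C$ with $A_1=\Sd$, and it consists of LSL copulas.
\end{Corollary}

\begin{proof}
Let $(A_t)$ be a star semigroup with $A_1=\Sd$. Every rational $t>0$ can be written as $j/n$ with $n$ arbitrarily large. By Lemma \ref{lem:rigid}, $\hA_t=(\hA_{1/n})^j$ therefore acts as $m^t$ on $L^2(N_\varepsilon)$ for every $\varepsilon\in(0,1)$. The union of these spaces is dense, so $\hA_t=m^t$ for rational $t$, and by continuity for all $t>0$. Now apply Theorem \ref{thm:sym}.
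\end{proof}

\subsection{Typical LSL copulas}

The metric space $(\CSL,d_\infty)$ is compact, and it is homeomorphic to $\DSL$ with the uniform metric. In contrast to Corollary \ref{cor:affine} we have the following result. The condition $m\in\{0,\varphi\}$ used in its proof is the one describing the extreme points of $\CSL$, compare \cite{DFU}.

\begin{Theorem}\label{thm:typical}
The set of LSL copulas which have no $n$-th root in $\C$ for any $n\geq2$ contains a dense $G_\delta$-subset of $(\CSL,d_\infty)$.
\end{Theorem}

\begin{proof}
(i) Let $\mathcal G$ be the set of all $\delta\in\DSL$ such that $m(x)\in\{0,\varphi(x)\}$ a.e., $\varphi$ is strictly increasing and $x\mapsto\varphi(x)/x$ is strictly decreasing. We first show that $\mathcal G$ is a dense $G_\delta$-set.

If $\delta_k\to\delta$ uniformly, then $\varphi_{\delta_k}\to\varphi_\delta$ in $L^2$ and $m_{\delta_k}\to m_\delta$ weakly in $L^2$. The non-negative functional $\delta\mapsto\int m(\varphi-m)\,d\lambda$ is therefore upper semicontinuous, and its zero set is a $G_\delta$-set. To see that this set is dense, put $x_i=i/k$. Replace $\varphi$ by the constant $\varphi(x_1)$ on $(0,x_1]$, and by $\min\{\varphi(x_i)x/x_i,\ \varphi(x_{i+1})\}$ on $[x_i,x_{i+1}]$ for $1\leq i<k$. The resulting diagonal lies in the zero set and agrees with $\delta$ at all $x_i$.

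For a fixed interval with rational endpoints, the diagonals for which $\varphi$ or $\varphi/x$ is constant on it form a closed set. This set has empty interior, as convex combinations with the diagonal $x^{3/2}$ show. By Baire's theorem $\mathcal G$ is a dense $G_\delta$-set.

(ii) Let $\delta\in\mathcal G$, and suppose that $A$ is an $n$-th root of $\Sd$ with $n\geq2$. Since $\varphi$ is strictly increasing, $\{m=0\}$ has positive measure and $m$ is injective on $\{m=\varphi\}$. So $D=\{m=0\}$ and $N=\{m=\varphi\}$ up to null sets. Since $\varphi/x$ is strictly decreasing, $N$ meets every interval in a set of positive measure. In Lemma \ref{lem:rigid} the relation $m\circ\sigma=m$ forces $\sigma=\mathrm{id}$, and so $w=\varphi^{1/n}$ on $N$.

By \eqref{eq:T1} and Lemma \ref{lem:pos}, for a.e.\ $x\in N$ and a.e.\ $y<x$,
\[
0\leq x\,k_A(x,y)=(T_A^*\one_x)(y)-w(x).
\]
Thus $T_A^*\one_x\geq w(x)\one_x$, and iterating gives
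\[
T_{\Sd}\one_x=(T_A^*)^n\one_x\geq w(x)^{n-1}T_A^*\one_x\geq w(x)^n\one_x.
\]
On $[0,x]$ both outer terms equal $\varphi(x)$, so $T_A^*\one_x=w(x)$ there. This means that $A(x,y)=y\varphi(x)^{1/n}$ for $y\leq x$. The identity holds for a dense set of $x$ and hence for all $x$. The same argument applies to the root $A^\top$, so $A$ is the LSL copula with diagonal $x\varphi(x)^{1/n}$.

On $D$ we have $x\varphi'=\varphi$, so the symbol of $A$ equals $(1-\frac1n)\varphi^{1/n}>0$ a.e.\ on $D$. But its $n$-th power is $m$, which vanishes on $D$. This contradiction completes the proof.
\end{proof}

\begin{remark}
For $\delta\in\mathcal G$ the function $h=\varphi_\delta$ solves \eqref{eq:ODE} and fulfills $h\geq m_\delta$, yet $\Sd$ is not embeddable. So regularity cannot be omitted from Theorem \ref{thm:main}. Theorems \ref{thm:sym} and \ref{thm:constr} and Lemma \ref{lem:rigid} do not require it, but a characterization of embeddability for non-regular diagonals remains open.
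\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BBS} E. Baake, M. Baake, J. Sumner. Embedding of reversible Markov matrices. arXiv:2511.22800.
\bibitem{BHS} A. Brown, P.R. Halmos, A.L. Shields. Ces\`aro operators. \emph{Acta Sci. Math. (Szeged)} 26 (1965), 125--137.
\bibitem{CFR} M. Casanellas, J. Fern\'andez-S\'anchez, J. Roca-Lacostena. An open set of $4\times4$ embeddable matrices whose principal logarithm is not a Markov generator. arXiv:2005.00821.
\bibitem{DNO} W.F. Darsow, B. Nguyen, E.T. Olsen. Copulas and Markov processes. \emph{Illinois J. Math.} 36 (1992), 600--642.
\bibitem{Dav} E.B. Davies. Embeddable Markov matrices. arXiv:1001.1693.
\bibitem{DFT} F. Durante, J. Fern\'andez S\'anchez, W. Trutschnig. On families of copulas and quasi-copulas homeomorphic to the Hilbert cube and related results. arXiv:2610.35912.
\bibitem{DFU} F. Durante, J. Fern\'andez S\'anchez, M. \'Ubeda-Flores. Extreme semilinear copulas. \emph{Fuzzy Sets and Systems} 428 (2022), 121--137.
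\bibitem{DKMS} F. Durante, A. Koles\'arov\'a, R. Mesiar, C. Sempi. Semilinear copulas. \emph{Fuzzy Sets and Systems} 159 (2008), 63--76.
\bibitem{Eis} T. Eisner. Embedding operators into strongly continuous semigroups. \emph{Arch. Math.} 92 (2009), 451--460.
\bibitem{FLS} S. Fuchs, C. Limbach, F. Sch\"urrer. On exact regions between measures of concordance and Chatterjee's rank correlation for lower semilinear copulas. arXiv:2507.23316.
\bibitem{Gas} J. G{\aa}semyr. The spectrum of the independent Metropolis--Hastings algorithm. \emph{J. Theoret. Probab.} 19 (2006), 152--165.
\bibitem{Jia} C. Jia. A solution to the reversible embedding problem for finite Markov chains. arXiv:1605.03502.
\bibitem{Ki62} J.F.C. Kingman. The imbedding problem for finite Markov chains. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 1 (1962), 14--24.
\bibitem{Ki72} J.F.C. Kingman. \emph{Regenerative Phenomena}. Wiley, 1972.
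\bibitem{Lag} A.N. Lager{\aa}s. Copulas for Markovian dependence. \emph{Bernoulli} 16 (2010), 331--342.
\bibitem{Liu} J.S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Stat. Comput.} 6 (1996), 113--119.
\bibitem{MT} L. Maislinger, W. Trutschnig. On bivariate lower semilinear copulas and the star product. arXiv:2408.05989.
\bibitem{ODN} E.T. Olsen, W.F. Darsow, B. Nguyen. Copulas and Markov operators. In: \emph{Distributions with Fixed Marginals and Related Topics}, IMS Lecture Notes Monogr. Ser. 28 (1996), 244--259.
\bibitem{ST} R.L. Smith, L. Tierney. Exact transition probabilities for the independence Metropolis sampler. Preprint, 1996.
\end{thebibliography}

\end{document}
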